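\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\paradot}[1]{\par\vspace{1.3ex}\noindent{\bf #1.}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\def\P{\operatorname{\bf P}}
\def\E{\operatorname{\bf E}}
\def\C{{\cal C}}
\def\X{{\cal X}}
\def\Y{{\cal Y}}
\def\M{{\cal M}}
\def\N{{\mathbb N}}
\def\eps{\varepsilon}
\let\phi\varphi

\begin{document}

\title{\bf On the Computational Cost of Slow Recovery\\ in Reactive Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ryabko and Hutter proved that a countable class of environments has a
self-optimizing policy if, in each environment, the loss caused by $k$
arbitrary actions can be held to $d(k)=o(k)$. We ask how far this theorem
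can be made effective for computable environments. Under a mild regularity
condition on $d$, we show that every self-optimizing policy for recovery
loss $O(d)$ computes one for recovery loss $O(d')$ if and only if $d'=O(d)$.
Thus every increase in the growth rate of the loss makes learning strictly
harder. In particular, an oracle that solves passive prediction need not
suffice to cope with an unbounded recovery loss, however slowly it grows.
On the other hand, a low oracle suffices for all computable value-stable
environments at once. For recoverable environments we find exactly which
oracles compute an upper self-optimizing policy: those of hyperimmune degree.
\end{abstract}

\centerline{\bf\small Keywords}
\begin{quote}\small
Reinforcement learning, value-stability, self-optimizing policies,
computable environments, degrees of unsolvability.
\end{quote}

\tableofcontents

\section{Introduction}\label{secInt}

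An agent that learns within a single run has to live with the consequences
of its experiments. Ryabko and Hutter \cite{RH08} measure these consequences
by a function $d(k)$, the reward that must be given up to get back on an
optimal course after $k$ arbitrary actions. Environments with $d(k)=o(k)$
are called \emph{value-stable}. For every countable class of them, one
policy attains the optimal average reward throughout the class, and this
fails for $d(k)=k$. As far as existence is concerned, all sublinear losses
are alike.

The restriction to countable classes is justified in \cite{RH08} by the
fact that there are only countably many computable environments. The policy
constructed there is not computable, however. It uses a mixture over the
class, together with the optimal values, recovery policies and convergence
rates of all its members. We ask how much non-computable information is
really needed, and whether the amount depends on $d$.

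\paradot{Computability of learning agents}
For discounted rewards, no computable policy is weakly asymptotically
optimal in all computable deterministic environments \cite{LH11}, whereas a
limit-computable weakly asymptotically optimal agent exists \cite{LH15}.
Under a recoverability assumption, Thompson sampling has sublinear expected
regret in countable classes \cite{LLOH16}. These positive results also start
from a mixture.

Finer results are known for passive learning. An oracle allows all
computable functions to be identified in the limit exactly when it is high
\cite{AB91}, and the resulting degrees of inferability are studied in
\cite{KS96}. Jockusch \cite{Joc72} showed that an oracle can list a family
containing all computable binary sequences exactly when it is high or
computes a completion of Peano arithmetic. Degrees associated with
prediction and evasion appear in \cite{OT17}. Strict hierarchies indexed by
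growth rates are known for diagonally non-computable functions
\cite{AKLS04}. In none of these passive problems does the learner have
anything to recover from.

\paradot{What's new}
Let $\C_d$ be the class of computable value-stable environments with
recovery loss $O(d)$. Our main result is a lower bound. If $d$ is regular
and $d'\ne O(d)$, then there is a self-optimizing policy for $\C_d$ from
which no self-optimizing policy for $\C_{d'}$ can be computed. This holds
even with unlimited time, finite advice, and access to the given policy on
all histories. The condition cannot be improved, since $d'=O(d)$ gives
$\C_{d'}\subseteq\C_d$. So the computational difficulty of learning
determines a regular recovery rate up to a constant factor.

It follows that any unbounded recovery loss makes learning strictly harder
than passive prediction, and that the full condition $o(k)$ is strictly
harder than every fixed computable rate. It also follows that at a fixed
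rate there are self-optimizing policies which compute no mixture over the
class.

We also bound this hierarchy from above. A list of models is all that a
learner needs; values and rates can be dispensed with. Consequently an
oracle much weaker than the halting problem suffices for all computable
value-stable environments.

Finally, we characterize the oracles needed for the second theorem of
\cite{RH08}, on recoverable environments. The two theorems turn out to be
computationally incomparable.

\paradot{Origin of the methods}
Our oracles are sequences of short lists, known as traces or slaloms; see
\cite{CM23}. Counting families of mutually compatible conditions is a
set-theoretic technique \cite{KO14,BM14}. The use of effectively closed
classes that leave room for enlarging their members follows an idea of
\cite{GMN21}. Our agents use optimistic elimination \cite{SH15}, exploration
when models disagree \cite{LH11}, and a tempered posterior with a bonus for
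optimism \cite{Zha22}.

\paradot{Contents}
Section~\ref{secNot} fixes notation and Section~\ref{secSetup} defines the
classes to be compared. Section~\ref{secMain} states and explains the main
results. Section~\ref{secRec} treats recoverable environments.
Section~\ref{secEx} constructs the environments used in the lower bound, and
Section~\ref{secDisc} discusses what remains open. The two main theorems are
proved in Appendix~\ref{secProofs}.

\section{Notation and Definitions}\label{secNot}

\paradot{Strings and probabilities}
We write $r_{k..n}=r_k+\dots+r_n$, $|z|$ for the length of a string, and
$\#S$ for the size of a set. The logarithm $\log$ is binary, and
$\|\cdot\|$ is total variation distance. We use Ville's inequality: a
nonnegative supermartingale started at $a$ ever reaches $a/\delta$ with
probability at most $\delta$.

\paradot{The agent framework}
Fix finite sets $\Y$ of actions, ${\cal O}$ of observations and
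${\cal R}\subset[0,1]\cap\mathbb Q$ of rewards, each containing $0$ and $1$.
At step $k$ the agent takes an action $y_k$ and receives a percept
$x_k=r_ko_k\in\X={\cal R}\times{\cal O}$. A history $z$ is a finite string
of action--percept pairs. A \emph{policy} maps histories to actions; as in
\cite{RH08}, policies are deterministic. An \emph{environment} $\nu$
specifies probabilities $\nu(x|zy)$ for all $z$ and $y$. It is
\emph{computable} if one algorithm computes these numbers to any requested
precision. A history is \emph{possible} if its percepts have positive
probability given its actions.

\paradot{Oracles}
We write $\Phi^A$ for the partial function computed by the oracle machine
$\Phi$ with oracle $A$. An oracle is \emph{low} if its halting problem is
computable from the ordinary halting problem. It has \emph{hyperimmune
degree} if it computes a function $\N\to\N$ that has no computable upper
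bound.

In a computable product of finite sets, a set is \emph{effectively open} if
it is the union of a computably enumerable family of cylinders. Its
complement is then \emph{effectively closed}. By compactness, emptiness of an
effectively closed set is semi-decidable, uniformly in a description of the
set. We need three classical facts about $\{0,1\}^\infty$. The first two
transfer to the space of policies, which is computably homeomorphic to it.
\begin{itemize}
\item[(F1)] Every nonempty effectively closed set has a low member, and also
a member whose degree is not hyperimmune \cite{JS72}.
\item[(F2)] Every oracle of hyperimmune degree computes a point that lies in
all dense effectively open sets \cite{Kur83}.
\item[(F3)] Under the uniform measure, almost every oracle has hyperimmune
degree (Martin's theorem; see \cite{DH10}).
\end{itemize}

\section{Setup}\label{secSetup}

We recall the notions of \cite{RH08}, with the time index shifted by one.
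An environment $\nu$ is \emph{explorable}, with value $V^*_\nu$, if some
policy achieves $r_{1..n}/n\to V^*_\nu$ a.s.\ and every policy has
$\limsup r_{1..n}/n\le V^*_\nu$ a.s. A policy is \emph{self-optimizing} for
a class if it achieves $r_{1..n}/n\to V^*_\nu$ a.s.\ in each member $\nu$.

\begin{definition}[value-stable environments]\label{defVS}
An explorable environment $\nu$ is value-stable if there are numbers
$r^\nu_i\in[0,1]$ with $r^\nu_{1..n}/n\to V^*_\nu$ and functions
$d_\nu,\phi_\nu$ with the following properties. For each $\eps>0$ we have
$d_\nu(k,\eps)=o(k)$ and $\sum_n\phi_\nu(n,\eps)<\infty$. After every possible
history $z$ of length $k$, some policy satisfies, for all $n$ and $\eps$,
\begin{equation}\label{eqVS}
 \P\bigl(r^\nu_{k+1..k+n}-r_{k+1..k+n}>d_\nu(k,\eps)+n\eps\bigm|z\bigr)
 \le\phi_\nu(n,\eps).
\end{equation}
\end{definition}

\begin{definition}[recoverable environments]
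An environment $\nu$ is recoverable if there is a constant
$\overline V^*_\nu$ such that every policy has
$\limsup r_{1..n}/n\le\overline V^*_\nu$ a.s., and after every possible
history some policy attains equality a.s. A policy is upper self-optimizing
for a class if it attains equality a.s.\ in each member.
\end{definition}

We sort the computable value-stable environments by their recovery loss.

\begin{definition}[rates]
A rate is a computable nondecreasing function $d$ from positive integers to
positive integers with $d(2k)\le2d(k)$ and $d(k)=o(k)$. It is regular if
\[
 d(k)=\Omega(\log k),\qquad\text{or}\qquad
 d(k)=o(\log k)\ \text{ and }\ d(k^2)=O(d(k)).
\]
Let $\C_*$ be the class of all computable value-stable environments. Let
$\C_d\subseteq\C_*$ consist of those for which one can take
$d_\nu(k,\eps)=O(d(k))$ for each $\eps$.
\end{definition}

Up to rounding, the functions $1$, $\log\log k$, $(\log k)^a$ for $a>0$,
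$k^a$ for $0<a<1$, and $k/\log k$ are all regular rates. The smallest class,
$\C_1$, contains the computable instances of the passive prediction tasks
and finite ergodic MDPs treated in \cite{RH08}.

\begin{definition}[comparing classes]
We write $\C'\preceq\C$ if every self-optimizing policy for $\C$, used as an
oracle, computes a self-optimizing policy for $\C'$. We write $\C'\prec\C$ if
$\C'\preceq\C$ holds and $\C\preceq\C'$ does not.
\end{definition}

This is Muchnik reducibility. The reduction may depend on the given policy
and has no resource bounds, so a negative result excludes every algorithmic
way of turning one learner into the other.

\section{Main Results}\label{secMain}

\begin{theorem}[slower recovery$\Rightarrow$harder learning]\label{thMain}
Let $d$ be a regular rate and $d'$ any rate. Then
\[
 \C_{d'}\preceq\C_d\quad\text{if and only if}\quad d'=O(d).
\]
More precisely, if $d'\ne O(d)$, then some self-optimizing policy $p$ for
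$\C_d$ has the following property. For every policy $q$ computable from $p$
there is $\nu\in\C_{d'}$, with $V^*_\nu=1$ and $\phi_\nu\equiv0$, in which
$q$ has $\P(r_{1..n}/n\le3/4)\ge1/2$ for infinitely many $n$.
\end{theorem}

The proof is in the appendix. Its idea is easiest to see for
$d(k)\ge\log k$. Suppose that for each period $(k,2k]$ an oracle supplies a
list of models, one of which is accurate. The agent can try the models in
order of the reward they promise. A wrong model costs little more than
$d(k)$, so lists of length $o(k/d(k))$ suffice for $\C_d$.

With recovery loss $d'$, an environment can hide its reward behind a password
that takes $d'(k)$ steps to type. The agent then has only about $k/d'(k)$
attempts. We choose a list length between these two quantities and build
lists that no algorithm can narrow down to so few attempts. The obstacle is
that the lists for earlier periods are shorter, and might give the password
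away. We overcome it by making the password depend on $k$ public coin
tosses. The table of all passwords is then too large to be described by those
earlier lists.

For $d(k)=o(\log k)$ the agent has time to try all short action sequences,
and can handle far longer lists. This case needs a second agent, but the same
construction of the oracle applies.

\paradot{An upper bound for all rates}
Say that an oracle $A$ \emph{lists the computable sequences} if it computes a
total function $F:\N^2\to\{0,1\}$ whose rows $F(e,\cdot)$ include every
computable binary sequence. Other rows are allowed.

\begin{theorem}[list of models$\Rightarrow$self-optimizing]\label{thList}
Every oracle that lists the computable sequences computes a self-optimizing
policy for $\C_*$. In particular, $\C_*$ has a low self-optimizing policy, and
also one whose degree is not hyperimmune.
\end{theorem}

Here the agent cannot know how long a trial should last. It lets each model
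propose a trial length, and subtracts from the promised average reward the
ratio of that length to the current time. Long trials are then chosen only if
they promise more than the optimal value, and explorability prevents such
promises from being kept infinitely often. The details are in the appendix.

\begin{corollary}[prediction, fixed rates and mixtures]\label{corMain}
Let $d$ be any rate.
\begin{itemize}
\item[(i)] If $d$ is unbounded, then $\C_1\prec\C_d$.
\item[(ii)] $\C_d\prec\C_*$.
\item[(iii)] Some self-optimizing policy for $\C_d$ computes no mixture that
gives positive weight to every member of $\C_d$.
\end{itemize}
\end{corollary}

\begin{proof}
Part (i) is Theorem~\ref{thMain} for the rates $1$ and $d$. For (ii), apply
the theorem to the regular rate $d_1(k)=\max\{d(k),\lceil\log(k+1)\rceil\}$
and the rate $\lceil\sqrt{kd_1(k)}\,\rceil$. This gives a self-optimizing
policy $p$ for $\C_d$ that computes none for $\C_*$.

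Suppose that this $p$ computed a mixture as in (iii). For each computable
binary sequence $x$, the environment with observations $x$ and constant
reward belongs to $\C_d$. Fixing the actions, we obtain a $p$-computable
measure $\xi$ on $\{0,1\}^\infty$ with an atom at every computable $x$.
For each string $\sigma$ and rational $\delta>0$, extend $\sigma$ by
repeatedly choosing the bit whose cylinder has the larger measure, computed
to precision $\delta$. If $\xi\{x\}=a>0$, this produces $x$ whenever
$\delta<a/4$ and $\sigma$ is a prefix of $x$ with $\xi(\sigma)<4a/3$. So $p$
lists the computable sequences, contrary to Theorem~\ref{thList}.
\end{proof}

\section{Recoverable environments}\label{secRec}

The second theorem of \cite{RH08} provides an upper self-optimizing policy
for each countable class of recoverable environments. Its computational
content can be determined exactly.

\begin{theorem}[upper self-optimizing$\Leftrightarrow$hyperimmune]\label{thRec}
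An oracle computes an upper self-optimizing policy for the class of all
computable recoverable environments if and only if it has hyperimmune degree.
\end{theorem}

\begin{proof}
For a computable recoverable $\nu$, a rational $g<\overline V^*_\nu$ and
$m\ge1$, consider the set of policies for which
\[
 \P(r_{1..n}>gn\text{ for some }n\ge m)>1-1/m.
\]
This set is effectively open. It is also dense: extend a finite partial
policy to all histories up to some length, and continue from each possible
history with a policy attaining $\overline V^*_\nu$. By (F2), an oracle of
hyperimmune degree computes a policy in all these sets. Such a policy is
upper self-optimizing.

Conversely, suppose that the degree of $A$ is not hyperimmune and that $A$
computes a policy $p$. Let $y$ be the action sequence of $p$ when all rewards
and observations are $0$. We define an environment whose observations are $0$
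and whose reward is $0$ until a certain event occurs, and $1$ afterwards.

If $y$ contains no action $1$ after some time $m$, the event is that action
$1$ is taken after time $m$. Otherwise, the position of the $n$th action $1$
in $y$ is an $A$-computable function of $n$, and so has an increasing
computable upper bound $f(n)$. The event is then that, for some $n$, fewer
than $n$ of the first $f(n)$ actions equal $1$.

In either case the environment is computable, and the event can be brought
about after any history. So it is recoverable with value $1$, while $p$
receives only zeros.
\end{proof}

By (F3), almost every oracle suffices for this task. A standard majority
argument shows that the opposite holds even at the bottom of our hierarchy.

\begin{proposition}[random oracles do not suffice]\label{prRandom}
The oracles that compute a self-optimizing policy for $\C_1$ have measure
zero.
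\end{proposition}

\begin{proof}
Otherwise, by countable additivity and the Lebesgue density theorem, a single
machine $\Phi$ succeeds on a set of oracles of measure greater than $0.9$.
Consider the environment that shows the bit $x_n$ at step $n$ and pays $1$ if
$y_n=x_n$, and $0$ otherwise. Given $x_1,\dots,x_{n-1}$, wait until the $n$th
action of $\Phi^A$ is defined on a set of oracles of measure greater than
$0.8$. Choose $x_n$ so that this action is wrong on measure at least $0.4$.
The resulting environment is in $\C_1$ and has value $1$. At every step,
successful oracles of measure at least $0.3$ receive reward $0$, which
contradicts bounded convergence.
\end{proof}

The two tasks are therefore incomparable. Almost every oracle solves the
recoverable task and fails on $\C_1$. The second policy of
Theorem~\ref{thList} is self-optimizing for $\C_*$ and computes no solution of
the recoverable task.

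\section{Examples}\label{secEx}

We now construct the environments used in Theorem~\ref{thMain}. \emph{Epoch}
$j$ consists of the steps $2^j+1,\dots,2^{j+1}$. Observations are independent
fair bits at all times. Some epochs carry a \emph{lock}; outside them the
reward is $1$.

A lock in epoch $j$ has a password length $b$, a power of two with
$16\le b\le2^{j-1}$. Put
\begin{equation}\label{eqLock}
 N=2^j/b,\qquad K=\min\{N,2^{b/8}\},\qquad S=N/K,\qquad Q=(K+1)^S.
\end{equation}
Note that $Q\le2^N\le2^{2^j/16}$. The epoch is divided into $S$
\emph{segments}, each consisting of $K$ \emph{rounds} of $b$ steps. The
\emph{seed} is the string of the first $2^j$ observations. A \emph{key} assigns
to every seed one password in $\{0,1\}^b$ for each segment. A segment is
\emph{opened} at the end of its first round in which the actions spell its
password. Its reward is $0$ until then and $1$ afterwards.

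\begin{claim}[locks are value-stable]\label{clLock}
Let $d'$ be a rate. Suppose that the locked epochs, their password lengths
and their keys form a computable sequence, with $b\le d'(2^j)$ and
$b\to\infty$. Then the environment belongs to $\C_{d'}$, with value $1$ and
$\phi\equiv0$.
\end{claim}

\begin{proof}
Let $r_i^\nu$ be $0$ in the first round of each segment and $1$ elsewhere.
Since $b=o(2^j)$ and $K\to\infty$, these numbers have average $1$. A policy
that always types the current password receives exactly these rewards. If it
takes over after an arbitrary history of length $k$, it can fall short of
them only in the current round and the next one. Hence \eqref{eqVS} holds
with $d_\nu(k,\eps)=2d'(k)$ and $\phi_\nu\equiv0$.
\end{proof}

Fix all locks and keys before epoch $j$. A policy \emph{passes} a key for
epoch $j$ if, with probability greater than $1/2$, it opens more than half of
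the segments. If it does not pass, then
\begin{equation}\label{eqFail}
 \P\bigl(r_{1..2^{j+1}}\le\tfrac34\,2^{j+1}\bigr)\ge\tfrac12.
\end{equation}

\begin{proposition}[many keys, few passes]\label{prKeys}
There is a set of at least $2^{2^{2^j/2}}$ keys of which no policy passes more
than $8Q$.
\end{proposition}

\begin{proof}
Two keys \emph{collide} at a seed if their passwords agree in more than $S/2$
segments. They are \emph{close} if they collide at more than a fraction
$1/(8Q)$ of the seeds. A uniformly random key collides with a fixed key
independently at each seed, with probability at most
$2^S2^{-bS/2}\le1/(16Q)$. Here we used
$16Q\,2^S\le2^{6S+bS/8}\le2^{bS/2}$. By Hoeffding's inequality, the two keys
are close with probability at most
\[
 \exp\bigl(-2^{2^j}/(128Q^2)\bigr)\le\exp\bigl(-2^{2^j/2}\bigr),
\]
since $Q^2\le2^{2^j/8}$ and $2^j\ge32$. Greedy selection gives the required
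number of keys with no two close.

Suppose that a policy passes $m$ of these keys. Fix all observations $\omega$
up to the end of the epoch. Let $m(\omega)$ count those of the $m$ keys for
which more than half of the segments are opened, so that
$\E m(\omega)\ge m/2$. For each such key, record the round in which each
segment is opened, if any. There are at most $Q$ records.

Two keys with the same record produce the same history, by induction on time.
They therefore have the same password in each opened segment, and so they
collide. By the Cauchy--Schwarz inequality, at least $m(\omega)^2/Q$ ordered
pairs of keys share a record. Taking expectations and separating the diagonal
pairs gives
\[
 \frac{m^2}{4Q}\le m+\frac{m^2}{8Q},
\]
that is, $m\le8Q$.
\end{proof}

\section{Discussion}\label{secDisc}

\paradot{Summary}
The condition $d(k)=o(k)$ comprises infinitely many learning problems of
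different computational difficulty. For example,
\[
 \C_1\prec\C_{\log\log k}\prec\C_{\log k}\prec\C_{\sqrt k}
 \prec\C_{\sqrt k\log\log k}\prec\C_{k/\log k}\prec\C_*.
\]
No regular rate can be replaced by a faster-growing one without a strict
increase in difficulty. Every level is beyond the reach of a random oracle,
and all levels are within reach of one low oracle. The corresponding problem
for recoverable environments is incomparable with all of them.

\paradot{Outlook}
Theorem~\ref{thMain} determines the order of the classes, but we have not
identified the oracles for $\C_*$ with a classical family of degrees. In
particular, we do not know whether the converse of Theorem~\ref{thList} holds.
By Corollary~\ref{corMain} it fails at each fixed rate. We also do not know
whether regularity can be dropped from Theorem~\ref{thMain}, or whether
passive prediction alone is as hard as $\C_1$.

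\appendix
\section{Proofs of Theorems~\ref{thMain} and~\ref{thList}}\label{secProofs}

\paradot{Models and promises}
A \emph{$j$-model} assigns to each $zy$ with $|z|<2^{j+2}$ a probability
vector on $\X$ whose entries are multiples of $1/(8^{j+1}\#\X)$. The set
$\M_j$ of $j$-models is finite. For an integer $\beta$ depending only on the
alphabets,
\begin{equation}\label{eqModels}
 \log\#\M_j\le2^{\beta2^j}.
\end{equation}
For a computable $\nu$ we can compute models $\nu_j\in\M_j$ all of whose
vectors are within distance $8^{-j-1}$ of those of $\nu$. We call them the
\emph{true models}. Within the domain of $\nu_j$, and under any policy, the
laws of the next $\ell$ percepts in $\nu$ and $\nu_j$ differ by at most
$\ell\,8^{-j-1}$.

Let $2^j\le|z|<2^{j+1}$ and $1\le\ell\le|z|$. The \emph{promise} of a
$j$-model for the block of $\ell$ steps after $z$ is the largest
$c\in\{0,\dots,\ell\}$ that some policy collects, or exceeds, with probability
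at least $1-2/\ell$ in that model. Both $c$ and such a policy can be found by
finite search. To \emph{follow} the model is to use this policy. The promise
is \emph{broken} if the block then yields less than $c$.

\begin{lemma}[true promises]\label{lemPromise}
Let $\nu\in\C_*$, let $z$ be a possible history of length $k$, and let $c$ be
the promise of the true model for the next $\ell\le k$ steps.
\begin{itemize}
\item[(a)] If the model is followed in $\nu$, the promise is broken with
probability at most $3/\ell$.
\item[(b)] For $0<\eps<1$ and $\ell\ge\ell_0(\nu,\eps)$,
\[
 c\ge r^\nu_{k+1..k+\ell}-d_\nu(k,\eps)-4\eps\ell.
\]
\end{itemize}
\end{lemma}

\begin{proof}
The two laws of the block differ by at most $1/\ell$, which gives (a). For
large $\ell$ there is $n\in[\ell,(1+\eps)\ell]$ with
$\phi_\nu(n,\eps)\le1/\ell$, since otherwise this range would contribute at
least $\eps$ to a convergent series. Apply \eqref{eqVS} with this $n$ and omit
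the last $n-\ell$ steps. With $\nu$-probability at least $1-1/\ell$, the loss
in the first $\ell$ steps is at most $d_\nu(k,\eps)+3\eps\ell$. In the true
model this has probability at least $1-2/\ell$. Rounding costs at most
$1\le\eps\ell$.
\end{proof}

\paradot{Proof of Theorem~\ref{thList}}
Decode each row of the given list as an element of $\prod_j\M_j$, using a
fixed number of bits for each $j$ and a default model for unused codes. This
gives a list of model sequences containing all computable ones. Repeat each
entry infinitely often, and index the entries by $e\ge1$.

The policy works in blocks. After $k$ steps, it considers all undeleted
indices $e$ and all integers $\ell$ with $k^{2/3}\le\ell\le2^{-e}k$. It
chooses a pair maximizing the score
\[
 c/\ell-\ell/k,
\]
where $c$ is the promise of entry $e$ for the next $\ell$ steps. It follows
that entry, and deletes the index $e$ permanently if the promise is broken.
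If no pair is available, it takes action $0$ and tries again.

Fix $\nu\in\C_*$. Along every history,
\[
 \sum_{\text{blocks}}\frac1\ell
 \le\sum_{\text{blocks}}\frac{\ell}{k^{4/3}}
 \le\sum_{t\ge1}(t/2)^{-4/3}<\infty.
\]
By Lemma~\ref{lemPromise}(a), the expected number of deleted copies of
$(\nu_j)_j$ is finite. So a.s.\ some copy survives. For that copy take
$\ell=\lfloor\eps k\rfloor$, with $\eps$ small and fixed. By
Lemma~\ref{lemPromise}(b), its score is at least $V^*_\nu-5\eps-o(1)$. Hence
the chosen scores are at least $V^*_\nu-o(1)$.

Index $e$ is responsible for at most one broken promise, in a block of length
at most $2^{-e}k$. The broken blocks that start before time $n$ thus have
total length $o(n)$. It follows that
\begin{equation}\label{eqEnds}
 r_{1..k}\ge V^*_\nu k-o(k)\qquad\text{at the ends of blocks.}
\end{equation}
Suppose that $\ell\ge\eta k$ in infinitely many blocks, for some $\eta>0$. All
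but finitely many of their promises are kept. By \eqref{eqEnds} and the bound
on the scores, these blocks satisfy
\[
 r_{1..k+\ell}\ge V^*_\nu(k+\ell)+\eta^2k-o(k).
\]
Since $\ell\le k$, this has probability zero by explorability. So
$\ell/k\to0$ a.s., and \eqref{eqEnds} holds at all times. Explorability gives
the matching upper bound.

Finally, the total binary extensions of a universal partial computable
function $\N^2\to\{0,1\}$ form a nonempty effectively closed set. Each of them
lists the computable sequences, so (F1) gives the last assertion. \qed

\paradot{Learning from short lists}
Let $W=(W_j)$ be a computable sequence of positive integers. A
\emph{$W$-trace} is a sequence $L$ of sets $L_j\subseteq\M_j$ with
$\#L_j\le W_j$. It is \emph{complete} if every computable sequence of models
$\tau_j\in\M_j$ satisfies $\tau_j\in L_j$ for all large $j$. Write
$D_j=d(2^j)$.

\begin{lemma}[short lists$\Rightarrow$self-optimizing]\label{lemTrace}
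Every complete $W$-trace computes a self-optimizing policy for $\C_d$ if
either of the following holds:
\begin{itemize}
\item[(i)] $d(k)=\Omega(\log k)$ and $W_j=o(2^j/D_j)$;
\item[(ii)] $2^{aD_j}\log(jW_j)=o(2^j)$ for every constant $a$.
\end{itemize}
\end{lemma}

\begin{proof}
The policy starts afresh in each epoch $j$, using the list $L_j$. It divides
the epoch into blocks of a computable length $\ell=\ell_j$ with
$D_j=o(\ell_j)$ and $\ell_j=o(2^j)$. In the incomplete last block, and
wherever the rules below are undefined, it takes action $0$.

Fix $\nu\in\C_d$ and consider large $j$, so that $\nu_j\in L_j$. We shall prove
that, outside events whose probabilities are summable in $j$,
\begin{equation}\label{eqGoal}
 \sum(\text{true promise}-\text{reward received})\le o(2^j)
\end{equation}
uniformly over all initial runs of blocks in the epoch. This is enough. By
Lemma~\ref{lemPromise}(b), each true promise is at least the sum of $r^\nu_i$
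over its block, less $o(\ell_j)$. The Borel--Cantelli lemma and summation over
epochs then give $r_{1..n}\ge r^\nu_{1..n}-o(n)$ a.s.

\medskip\noindent\emph{Case (i).}
Take $\ell_j=\lceil\sqrt{2^jD_j/W_j}\,\rceil$. Then $D_j=o(\ell_j)$,
$W_j\ell_j=o(2^j)$ and $\sum_j\ell_j^{-2}<\infty$. In each block, follow an
undeleted model with the largest promise. If a model has been followed $u$
times and has broken $F$ promises, delete it as soon as
$F\ge4+3u/\sqrt\ell$. The broken blocks have total length at most
\[
 5W_j\ell+3\cdot2^j/\sqrt\ell=o(2^j).
\]
Put $\lambda=\sqrt\ell$. For large $j$ we have
$1+3\lambda/\ell\le\lambda^{3/\lambda}$. By Lemma~\ref{lemPromise}(a), the
process $\lambda^{F-3u/\lambda}$ of the true model is therefore a
supermartingale. So the true model is deleted with probability at most
$\lambda^{-4}=\ell_j^{-2}$. While it survives, every unbroken block yields at
least the true promise. This proves \eqref{eqGoal}.

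\medskip\noindent\emph{Case (ii).}
Let $a_j$ be the largest integer with
$2^{a_jD_j}\lceil\log(jW_j)\rceil\le2^j$, so that $a_j\to\infty$. Take
$\ell_j=\lceil\sqrt{a_j}\,\rceil D_j$. Then $D_j=o(\ell_j)$, $\ell_j=o(j)$, and
\begin{equation}\label{eqSmall}
 C^{\ell_j}\log(jW_j)=o(2^j)\qquad\text{for every constant }C.
\end{equation}
Put $\theta=1/(\ell\,(\#\Y)^\ell)$, $\eta=\theta^2/(16\ell)$ and
$\gamma=\ln(1+\eta)$.

Give each $\mu\in L_j$ the initial weight $w_\mu=1$. At the start of a block,
let $\bar w_\mu$ be its normalized weight, $c_\mu$ its promise, and $\mu^\pi$
its law for the percepts of the block under a policy $\pi$. Set
\[
 \xi^\pi=\sum_\mu\bar w_\mu\mu^\pi,\qquad
 \Delta(\pi)=\sum_\mu\bar w_\mu\|\mu^\pi-\xi^\pi\|.
\]
If some $\pi$ has $\Delta(\pi)>\theta$, use it. Otherwise use a $\pi$ with the
largest expected block reward under $\xi^\pi$. After seeing the percepts $x$,
multiply $w_\mu$ by $(1+\eta)^{c_\mu}\sqrt{\mu^\pi(x)}$. The weights are real
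algebraic numbers, so all comparisons are decidable.

We may analyze the epoch as if $\nu_j$ generated it, since this changes
probabilities by at most $4^{-j}$. For the policy $\pi$ used in a block, let
$m$ be its expected reward in $\nu_j$, and put
\[
 h_\mu=1-\sum_x\sqrt{\mu^\pi(x)\nu_j^\pi(x)},\qquad
 H=\sum_\mu\bar w_\mu h_\mu,\qquad \bar c=\sum_\mu\bar w_\mu c_\mu.
\]
We claim that
\begin{equation}\label{eqOptimism}
 \bar c\le m+4+H/(2\eta).
\end{equation}
If $H>\theta^2/8$, the right side exceeds $\ell$ and there is nothing to
prove. Otherwise $\|\mu^\pi-\nu_j^\pi\|\le\sqrt{2h_\mu}$ gives
$\sum_\mu\bar w_\mu\|\mu^\pi-\nu_j^\pi\|\le\theta/2$. Hence
$\|\xi^\pi-\nu_j^\pi\|\le\theta/2$ and $\Delta(\pi)\le\theta$. So the second
rule was used, and $\Delta\le\theta$ for all policies. The maximal expected
reward under $\xi$ is then at most $m+\ell\theta/2\le m+1$.

Following $\mu$ earns at least $c_\mu-2$ in $\mu$-expectation. Also, for any
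policy $\pi'$ we have
$\|\mu^{\pi'}-\xi^{\pi'}\|\le\sum_y\|\mu^y-\xi^y\|$, where $y$ ranges over the
fixed action sequences in $\Y^\ell$. Averaging over $\mu$ gives
\[
 \bar c-2\le m+1+\ell\sum_y\Delta(y)\le m+2,
\]
which proves \eqref{eqOptimism}.

Let $\Psi=\sum_\mu w_\mu/w_{\nu_j}\ge1$ and $c=c_{\nu_j}$. Over one block,
$\Psi$ is multiplied in conditional expectation by
\begin{align*}
 \sum_\mu\bar w_\mu e^{\gamma(c_\mu-c)}(1-h_\mu)
 &\le1+\gamma(\bar c-c)+\gamma^2\ell^2-H/2\\
 &\le\exp\bigl(\gamma(m-c+5)\bigr).
\end{align*}
The first inequality uses $\gamma\ell\le1/2$. The second uses
\eqref{eqOptimism}, $\gamma\le\eta$ and $\gamma\ell^2\le1$. Thus
$\Psi\exp(\gamma\sum(c-m-5))$ is a nonnegative supermartingale with initial
value at most $W_j$. With probability at least $1-j^{-2}$, every initial run
of blocks satisfies
\[
 \sum(c-m)\le5\cdot2^j/\ell+\gamma^{-1}\ln(j^2W_j),
\]
and this is $o(2^j)$ by \eqref{eqSmall}. By the maximal Azuma--Hoeffding
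inequality, the received rewards stay within $2^{2j/3}$ of $\sum m$, except
with probability $2\exp(-2^{j/3}/(2\ell))$. This proves \eqref{eqGoal}.
\end{proof}

\paradot{Proof of Theorem~\ref{thMain}}
If $d'=O(d)$, then $\C_{d'}\subseteq\C_d$. Assume that $d'\ne O(d)$. We
construct a complete trace to which Lemma~\ref{lemTrace} applies, and such
that every policy computable from it fails in the way stated.

\paradot{Choose the locks}
Write $D'_j=d'(2^j)$. By monotonicity and the doubling condition, $D'_j/D_j$
is unbounded. Compute a strictly increasing sequence $j_n\ge n$ with
$D'_{j_n}\ge n^2D_{j_n}$. Let $b_n$ be the largest power of two not exceeding
$D'_{j_n}$. For all $n\ge n_0$, with $n_0$ sufficiently large, place a lock
with password length $b_n$ in epoch $j_n$. Let $Q_n$ be its parameter from
\eqref{eqLock}. By Claim~\ref{clLock}, every computable choice of keys gives a
member of $\C_{d'}$ with value $1$ and $\phi\equiv0$.

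\paradot{Choose the list lengths}
Fix an integer $g\ge0$ with $\beta2^{-g}\le1/8$, and put
\[
 s_n=j_n-g,\qquad
 W_j=\max\bigl(\{1\}\cup\{9nQ_n:n\ge n_0,\ s_n\le j\}\bigr).
\]
The sequence $W$ is computable, nondecreasing and unbounded. We check that
Lemma~\ref{lemTrace} applies to it.

Suppose first that $d(k)=\Omega(\log k)$. Then $b_n\ge8j_n$ for large $n$, so
the lock has a single segment and $Q_n\le4\cdot2^{j_n}/(n^2D_{j_n})$. The
sequence $2^j/D_j$ is nondecreasing and unbounded, and at most doubles at each
step. Hence, for large $n$ and all $j\ge s_n$,
\[
 9nQ_n\le\frac{36\cdot2^g}{n}\cdot\frac{2^j}{D_j}.
\]
This gives condition (i).

In the other regular case, $D_j=o(j)$ and $D_{2j}=O(D_j)$. The two
possibilities for $K$ in \eqref{eqLock} give
$\log Q_n\le j_n+1+2^{j_n-b_n/8}$. Therefore
\[
 \log(jW_j)\le O(j)+\max_{n:\,s_n\le j}2^{j_n-b_n/8}.
\]
Multiply by $2^{aD_j}=2^{o(j)}$. The term $O(j)$ and the terms with
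$j_n\le j/2$ remain $o(2^j)$. For the other terms, $j/2<j_n\le j+g$. Then
$n\to\infty$ with $j$, and $D_j=O(D_{j_n})=O(b_n/n^2)$, so these terms also
remain $o(2^j)$. This gives condition (ii).

Call an initial part $(L_i)_{i<s_n}$ of a $W$-trace an \emph{$n$-stem}. Put
$t=2^{j_n}$. For $i<s_n$ we have $W_i\le9j_n2^{t/16}$, and
$\log\#\M_i\le2^{t/8}$ by \eqref{eqModels}. The number of $n$-stems is at most
$\prod_{i<s_n}(\#\M_i+1)^{W_i}\le2^{2^{t/4}}$ if $n_0$ is large. Thus
\begin{equation}\label{eqCount}
 8Q_n\cdot\#\{n\text{-stems}\}<2^{2^{t/2}}\qquad(n\ge n_0).
\end{equation}

\paradot{Cones and large sets}
The $W$-traces form a computable product of finite sets. Let $T$ be a
$W$-trace with $\sup_j\#T_j<\infty$. For $s\ge0$, define the \emph{cone}
\[
 [s,T]=\{L\text{ a $W$-trace}:\ L_j=T_j\text{ for }j<s,\
 L_j\supseteq T_j\text{ for }j\ge s\}.
\]
Call a set of traces \emph{large} if it contains a cone. We shall use the
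following observation repeatedly. If $L\in[s,T]$ and $s'\ge s$, then the
members of $[s,T]$ that agree with $L$ below $s'$ form a cone.

We build a decreasing sequence of large effectively closed sets, starting
with the whole space. Each step performs one of countably many tasks,
described below. The sequence itself need not be computable. By compactness,
its intersection is nonempty.

\paradot{Make the trace complete}
There is one task for each computable model sequence $\tau$. Suppose that the
current set $U$ contains $[s,T]$. Choose $s'\ge s$ with $W_{s'}>\sup_j\#T_j$,
and replace $U$ by
\[
 \{L\in U:\tau_j\in L_j\text{ for all }j\ge s'\}.
\]
This set is effectively closed. It is large because there is room to add
$\tau_j$ to $T_j$ for all $j\ge s'$.

\paradot{Choose an environment against a machine}
There is one such task for each oracle machine $\Phi$ that maps histories to
actions. Let $U$ be the current set. If
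$\{L\in U:\Phi^L(z)\text{ is undefined}\}$ is large for some history $z$,
replace $U$ by this effectively closed set. Then $\Phi$ needs no further
attention.

Otherwise leave $U$ unchanged. By repeated use of the observation on cones,
\begin{itemize}
\item[$(*)$] for every finite set of histories, every cone contained in $U$
has a member $L$ such that $\Phi^L$ is defined on that set.
\end{itemize}
We compute keys $\kappa_n$ for the locks $n\ge n_0$ in turn. Suppose that the
earlier keys have been chosen. Say that $L$ \emph{fails} a key $\kappa$ if
$\Phi^L$ is defined on all histories shorter than $2^{j_n+1}$ and does not pass
$\kappa$. This is witnessed by a finite computation, so
\[
 U_\kappa=\{L\in U:L\text{ does not fail }\kappa\}
\]
is effectively closed. An \emph{$n$-cone} is a cone $[s_n,T]$ with
$\#T_j\le n$ for all $j\ge s_n$. Call $\kappa$ \emph{guarded} if $U_\kappa$
contains an $n$-cone.

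Some key is unguarded. To see this, consider the keys of
Proposition~\ref{prKeys}, and suppose that $8Q_n+1$ of them are guarded by
$n$-cones with a common stem. For $j\ge s_n$, the union of the corresponding
sets $T_j$ has size at most
\[
 n(8Q_n+1)\le9nQ_n\le W_j.
\]
So these cones intersect in a cone contained in $U$. By $(*)$, it has a member
$L$ for which $\Phi^L$ is defined through epoch $j_n$. This $L$ fails none of
the $8Q_n+1$ keys, so $\Phi^L$ passes them all, contrary to
Proposition~\ref{prKeys}. Each stem therefore accounts for at most $8Q_n$
guarded keys. By \eqref{eqCount}, an unguarded key remains.

Moreover, an unguarded key can be found effectively. The traces $T$ that
define $n$-cones form a computable product of finite sets. Whether $[s_n,T]$
meets a given cylinder can be decided from a finite part of $T$. Hence those
$T$ for which $[s_n,T]\subseteq U_\kappa$ form an effectively closed set,
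uniformly in $n$, $\kappa$ and the earlier keys. This set is empty exactly when
$\kappa$ is unguarded, and emptiness is semi-decidable. Test all keys in
parallel, and let $\kappa_n$ be the first found to be unguarded.

This procedure uses only $\Phi$ and a finite description of $U$. The keys are
thus computable, and they define an environment $\nu_\Phi\in\C_{d'}$.

\paradot{Make the machine fail infinitely often}
For each $\Phi$ treated in the second way, and each $m$, there is a further
task, performed after $\nu_\Phi$ has been defined. Let $U'\subseteq U$ be the
current set at that time, and let $[s,T]\subseteq U'$. Choose
$n\ge\max\{m,n_0,\sup_j\#T_j\}$ with $s_n\ge s$. Then $[s_n,T]$ is an $n$-cone
contained in $U'$. Since $\kappa_n$ is unguarded, some $L$ in this cone fails
$\kappa_n$. The failure depends only on $(L_j)_{j<s'}$ for some $s'\ge s_n$.
Restrict $U'$ to the traces that agree with $L$ below $s'$. The result is
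effectively closed and large.

\paradot{Conclusion}
Let $L$ belong to all the sets constructed. It is a complete $W$-trace, so by
Lemma~\ref{lemTrace} it computes a self-optimizing policy $p$ for $\C_d$. Any
policy $q$ computable from $p$ equals $\Phi^L$ for some $\Phi$. Since $q$ is
total, $\nu_\Phi$ was defined, and there are infinitely many of its keys that
$q$ does not pass. Inequality \eqref{eqFail} completes the proof. \qed

\end{document}
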